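\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\proof}{\noindent\textbf{Proof:\;\;}}
\newcommand{\qed}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Nearly optimal distortion for unions of Euclidean sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a metric space $X$ be the union of $p\geq3$ subsets, each isometric to a subset of Hilbert space. Nothing is assumed about the distances between different subsets. We prove that $X$ embeds into Hilbert space with distortion
\[
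  O\big(\ln p\,(\ln\ln p)^4\big),
\]
whatever the cardinalities and dimensions of the subsets. The best previous bound was polynomial in $p$. The new bound is optimal up to the factor $(\ln\ln p)^4$, and to this accuracy it answers a question of Makarychev and Makarychev.
\end{abstract}

\section{Introduction}
Two theorems govern the Euclidean representation of finite sets. Johnson and Lindenstrauss \cite{jl} showed that $p$ points of Hilbert space can be placed in dimension $O(\ln p)$ with bounded distortion. Bourgain \cite{bourgain} showed that $p$ points of any metric space can be placed in Hilbert space with distortion $O(\ln p)$. Dmitriyuk and Gordon \cite{dg1,dg2} replaced the points in the first theorem by affine subspaces: a random matrix with $O(k+\frac{\ln p}{\ln D})$ rows has distortion at most $D\geq2$ on each of $p$ given subspaces of dimension $k$. They also combined this with Bourgain's theorem to embed general metric spaces in low dimension. The subspaces bring no gain in that application, because Bourgain's theorem counts points.

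Our subject is the same replacement in Bourgain's theorem. Call a metric space \emph{Euclidean} if it is isometric to a subset of Hilbert space. Let $\mathcal D(p)$ be the least number such that every metric space covered by $p$ Euclidean subsets embeds into Hilbert space with distortion $\mathcal D(p)$. Single points are Euclidean, so expander graphs give $\mathcal D(p)=\Omega(\ln p)$ \cite{llr}. Mendel and Naor \cite{mn} asked, as the isometric case of a more general question, whether $\mathcal D(p)=O(\ln p)$. Makarychev and Makarychev \cite{mm} proved that $\mathcal D(2)<8.93$, deduced that $\mathcal D(p)\leq2^{O(p)}$, and asked for the true growth of $\mathcal D(p)$ (Question 6 in \cite{mm}). The best estimate so far is due to Chakarov, Mahabadi, Makarychev and Vakilian \cite{cmmv}:

\begin{theorem}[\cite{cmmv}]
$\mathcal D(p)=O(p^{1.128}\ln p)$. If each of the $p$ subsets stays Euclidean when any two further points of the space are adjoined to it, then the distortion is $O(\ln p)$.
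\end{theorem}

We show in Theorem \ref{main} that for all $p\geq3$
\[
  \mathcal D(p)\leq C\ln p\,(\ln\ln p)^4 .
\]
Hence $\mathcal D(p)=(\ln p)^{1+o(1)}$. Up to the iterated logarithm, a whole Euclidean set costs no more in Bourgain's theorem than a single point.

We do not construct the embedding. By duality, the distortion is witnessed by a nonnegative quadratic form which is a difference $\mathcal A-\mathcal B$ of two graph Laplacians. We try to split $\mathcal A+z\mathcal B$ into nonnegative parts, each of which is felt only near one Euclidean set at a time and can be evaluated in the coordinates of that set. For $z\geq0$ the form describes a random walk, and this lets us estimate the error of such an evaluation. Information on the distortion, however, is carried by negative $z$, where there is no random walk. The main point is that the error is an analytic function of $z$ with a crude bound in a disc, so the estimate extends a short way to the left of zero.

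Several ingredients are borrowed. The random choice of a nearby Euclidean set uses the exponential shifts of Miller, Peng and Xu \cite{mpx} and a count of records as in \cite{ckr,frt}. The use of reversible walks in metric geometry goes back to Ball \cite{ball}. We control the walks by the forward and backward martingales of Lyons and Zheng \cite{lz}, as was done in \cite{npss}.

Together with \cite{dg2}, the result also gives embeddings of low dimension. For example, an $n$-point metric space covered by $p$ Euclidean sets embeds in dimension $O(\ln n)$ with distortion $O(\ln p\,(\ln\ln p)^4)$; see Corollary \ref{cor}.

\section{Preliminaries}
We write $A\lesssim B$ if $A\leq CB$ for an absolute constant $C$. All Hilbert norms are denoted by $|\cdot|$.

\begin{definition}
The Euclidean distortion $c_2(X)$ of a metric space $(X,d)$ is the least $D$ for which there is a map $\Phi$ into a Hilbert space with
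\[
  d(x,y)\leq|\Phi(x)-\Phi(y)|\leq D\,d(x,y)\qquad(x,y\in X).
\]
A form on $X$ is a function $\xi$ on $X\times X$, with values in a Hilbert space, such that $\xi(y,x)=-\xi(x,y)$. An example is $\nabla h(x,y)=h(y)-h(x)$. For a pair $e=\{x,y\}$, oriented arbitrarily, we write $\xi_e$, $\nabla_eh$ and $d_e=d(x,y)$.
\end{definition}

By a standard ultraproduct argument, $c_2(X)$ is the supremum of $c_2$ over the finite subsets of $X$. For finite spaces we have the duality theorem of Linial, London and Rabinovich \cite{llr}.

\begin{theorem}\label{dual}
Let $X$ be a finite metric space with at least two points. There are weights $a_e,b_e\geq0$ on the pairs of $X$ such that
\[
  \sum_ea_ed_e^2=1,\qquad\sum_eb_ed_e^2=c_2(X)^2,\qquad
  \sum_eb_e|\nabla_eh|^2\leq\sum_ea_e|\nabla_eh|^2
\]
for every map $h$ from $X$ into a Hilbert space.
\end{theorem}

Two more classical facts will be used. By Kirszbraun's theorem \cite{kirszbraun}, a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space. By Schoenberg's theorem \cite{schoenberg}, every Hilbert space admits a map $\Psi$ into the unit sphere of a Hilbert space with $\langle\Psi(v),\Psi(v')\rangle=e^{-|v-v'|^2}$. This map satisfies
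\begin{equation}\label{psi}
  \min\{1,|v-v'|^2\}\leq|\Psi(v)-\Psi(v')|^2\leq2|v-v'|^2 .
\end{equation}

The next lemma will take us from positive to negative values of the parameter.

\begin{lemma}\label{extra}
Let $G$ be analytic in a neighborhood of the disc $|z|\leq\frac12$, real on the real axis, and bounded by $B$ on the disc. Then for every integer $L\geq2$
\[
  |G(-L^{-2})|\lesssim\max_{0\leq s\leq1/4}|G(s)|+2^{-L}B .
\]
\end{lemma}
\proof By Cauchy's estimates, the Taylor polynomial $P$ of degree $L$ satisfies $|G-P|\leq2^{-L}B$ for $|z|\leq\frac14$. By the extremal property of the Chebyshev polynomial $T_L$,
\[
  |P(-L^{-2})|\leq T_L(1+8L^{-2})\max_{[0,1/4]}|P|\leq e^4\max_{[0,1/4]}|P| .
\]
\qed

\begin{definition}
A network is a finite set with symmetric conductances $w(x,y)\geq0$ and killing rates $\mu(x)>0$. Put $\deg x=\mu(x)+\sum_yw(x,y)$. The associated walk moves from $x$ to $y$ with probability $w(x,y)/\deg x$ and is killed with probability $\mu(x)/\deg x$. Starting it from the measure $\mu$ gives the path $\gamma=(x_0,\ldots,x_l)$ the mass
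\begin{equation}\label{mass}
  \PP(\gamma)=\mu(x_0)\mu(x_l)\,\frac{\prod_{i=1}^lw(x_{i-1},x_i)}{\prod_{i=0}^l\deg x_i}.
\end{equation}
For a form $\xi$ put $\xi(\gamma)=\sum_{i=1}^l\xi(x_{i-1},x_i)$, and let $\xi^*(\gamma)$ be the maximum of $|\xi(\gamma')|$ over all subpaths $\gamma'$ of $\gamma$.
\end{definition}

The measure $\PP$ is invariant under reversal of paths. In particular each endpoint has distribution $\mu$. The following facts are of a standard kind, and we prove them in the appendix.

\begin{proposition}\label{walk}
Let $\xi$ be a form on a network.\\
1. We have
\[
  \min_h\Big(\sum_ew_e|\xi_e+\nabla_eh|^2+\sum_x\mu(x)|h(x)|^2\Big)=\frac12\int|\xi(\gamma)|^2\,d\PP .
\]
2. Suppose that $|\xi|\leq1$ and $\sum_yw(x,y)|\xi(x,y)|^2\leq\mu(x)$ for all $x$. Then for every function $\alpha\geq0$
\[
  \int\alpha(x_0)\alpha(x_l)e^{\xi^*(\gamma)/8}\,d\PP\lesssim\sum_x\mu(x)\alpha(x)^2 .
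\]
\end{proposition}

Finally we describe a random competition between the members of a cover. Let $X=A_1\cup\cdots\cup A_p$ be a finite metric space, where $p\geq3$ and the $A_i$ are nonempty. Put
\[
  r=\ln p,\qquad u_i(x)=d(x,A_i).
\]
A \emph{scale} is a number in $2^{\mathbb Z}$, and sums over $\sigma$ run over scales.

\begin{definition}
Let $E_1,\ldots,E_p$ be independent exponential variables of mean $1$, and put $g_i=\ln E_i$. The margin of $i$ at the point $x$ and the scale $\sigma$ is
\[
  m_i(x,\sigma)=g_i+\frac{u_i(x)}\sigma-\min_j\Big(g_j+\frac{u_j(x)}\sigma\Big).
\]
It is $\frac2\sigma$-Lipschitz in $x$. Put
\[
  n_\sigma(x)=\#\{i:m_i(x,\sigma)<4\},\qquad
  t_\sigma(x)=\sum_{i:\,m_i(x,\sigma)<4}\frac{u_i(x)}\sigma .
\]
List the indices in order of increasing $u_i(x)$, breaking ties by a fixed rule. We call $i$ a contender at $x$ if $g_i\leq g_j+4$ for every $j$ which precedes $i$. Let $R(x)$ be the number of contenders at $x$, and let $K_\varepsilon(x)$ be the number of pairs of distinct contenders with $|g_i-g_{i'}|\leq\varepsilon$.
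\end{definition}

An index whose margin at $x$ is less than $4$ at some scale is a contender at $x$. Hence $1\leq n_\sigma(x)\leq R(x)$.

\begin{lemma}\label{race}
1. There are nonrandom numbers $\theta_\sigma(x)\geq0$ with $\sum_\sigma\theta_\sigma(x)\leq2r$ such that for all points $x,y,y'$ and scales $\sigma,\sigma',\sigma''$
\[
  \E\,t_\sigma(x)\,n_{\sigma'}(y)\,n_{\sigma''}(y')\lesssim\theta_\sigma(x).
\]
2. $\E R(x)^4\lesssim r^4$ and $\E K_\varepsilon(x)\lesssim\varepsilon r^2$.
\end{lemma}
\proof 1. Put $\pi_i=e^{-u_i(x)/\sigma}/\sum_je^{-u_j(x)/\sigma}$ and $\theta_\sigma(x)=\sum_i\pi_iu_i(x)/\sigma$. The function $F(\beta)=\ln\sum_je^{-\beta u_j(x)}$ is convex. For $\beta\geq0$ it takes values in $[0,r]$, since some $u_j(x)$ is zero. For $\beta=1/\sigma$,
\[
  \theta_\sigma(x)=-\beta F'(\beta)\leq2\big(F(\beta/2)-F(\beta)\big),
\]
and summing gives $\sum_\sigma\theta_\sigma(x)\leq2r$.

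The variables $E_i/\pi_i$ are independent and exponential with rates $\pi_i$. Their minimum $Y$ is exponential with rate $1$, and $m_i(x,\sigma)<4$ means that $E_i/\pi_i<e^4Y$. Given $Y$ and the index attaining it, $n_\sigma(x)-1$ is a sum of independent indicators of total mean at most $e^4Y$. Therefore $\E n_\sigma(x)^3\lesssim1$ at every point and scale.

Fix $i$, and let a superscript $(i)$ mean that the index $i$ has been deleted from the competition. Then $n\leq1+n^{(i)}$, the variable $n^{(i)}$ does not depend on $E_i$, and its third moment is bounded in the same way. Given the $E_j$ with $j\neq i$, the probability that $m_i(x,\sigma)<4$ is at most $\min\{1,e^4\pi_i\min_{j\neq i}E_j/\pi_j\}$. The $L_3$ norm of this quantity is $\lesssim\pi_i$, since the inner minimum has rate $1-\pi_i$ and the case $\pi_i\geq\frac12$ is trivial. H\"older's inequality gives
\[
  \E\,\mathbf 1_{\{m_i(x,\sigma)<4\}}\,n_{\sigma'}(y)\,n_{\sigma''}(y')\lesssim\pi_i .
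\]
Multiply by $u_i(x)/\sigma$ and sum over $i$.

2. Relabel the indices in the order used to define contenders. For a set $I$ of at most four indices and $i\in I$, put
\[
  B_i=\min\big\{1,\ e^4\min\{E_j:j<i,\ j\notin I\}\big\}.
\]
For $i>4$ the inner minimum is exponential with rate at least $i-4$, so $\|B_i\|_4\lesssim1/i$ for all $i$. Given the $E_j$ with $j\notin I$, the probability that all members of $I$ are contenders is at most $\prod_{i\in I}B_i$. H\"older's inequality and summation over $I$ give the first estimate. The density of $g_{i'}$ at $t$ is at most $\min\{1,e^t\}$. So for $I=\{i,i'\}$, the conditional probability that both are contenders and $|g_i-g_{i'}|\leq\varepsilon$ is at most $2\varepsilon B_iB_{i'}$. This gives the second estimate. \qed

\section{The distortion of a union of Euclidean sets}

In this section $X=A_1\cup\cdots\cup A_p$ is finite, the $A_i$ are nonempty and Euclidean, and $D=c_2(X)$. Put
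\[
  L=\lceil4000\ln D\rceil,\qquad\varepsilon=D^{-20}.
\]
Our aim is to prove that $D\lesssim rL^4$, so we assume that $D\geq r$ and that $D$ is large enough to have $L\geq100$ and $L^2\leq D$.

Fix a map $\Phi$ with $d_e\leq|\nabla_e\Phi|\leq Dd_e$, and weights $a_e,b_e$ as in Theorem \ref{dual}. Put $\kappa_e=a_e+b_e$. The pairs with $\kappa_e>0$ are called \emph{edges}, and their endpoints \emph{vertices}. For every map $h$ into a Hilbert space,
\begin{equation}\label{dom}
  \sum_e\kappa_e|\nabla_eh|^2\leq2\sum_ea_e|\nabla_eh|^2,
  \qquad\mbox{and so}\qquad\sum_e\kappa_e|\nabla_e\Phi|^2\leq2D^2 .
\end{equation}

We record the small margins in the vectors
\[
  H_\sigma(x)=\big((4-m_i(x,\sigma))_+\big)_{i=1}^p,\qquad
  U_\sigma(x)=\big(H_{\sigma'}(x)-H_{\sigma'}(x_*)\big)_{\sigma'\geq\sigma/32},
\]
where $x_*$ is a base point. Note that
\begin{equation}\label{margin}
  |H_\sigma(x)-H_\sigma(y)|\leq1,\ \ m_i(x,\sigma)\leq2
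  \quad\Longrightarrow\quad m_i(y,\sigma)\leq m_i(x,\sigma)+1,
\end{equation}
and that for $e=\{x,y\}$
\begin{equation}\label{Ulip}
  |\nabla_eU_\sigma|^2\leq4d_e^2\sum_{\sigma'\geq\sigma/32}\frac{n_{\sigma'}(x)+n_{\sigma'}(y)}{\sigma'^2}.
\end{equation}
Define
\[
  \omega_e(\sigma)=\frac{|\nabla_e\Phi|^2}{D^2}+\sigma^2\min\{1,|\nabla_eU_{\sigma/2}|^2\},\qquad
  W_e=|\nabla_e\Phi|^2\big(R(x)+R(y)\big).
\]
By \eqref{Ulip}, $\omega_e(\sigma)\lesssim W_e$ for every $\sigma$.

We say that $\sigma$ is \emph{active} at $x$ if some $i$ has $m_i(x,\sigma)\leq1$ and $u_i(x)\geq\sigma/2$. In that case put
\[
  V_\sigma(x)=\sum_{\sigma'\in\{\sigma/4,\,\sigma/2,\,\sigma\}}\ \sum_{i:\,m_i(x,\sigma')\leq2}\frac{u_i(x)}\sigma,
\]
and otherwise put $V_\sigma(x)=0$.

\begin{lemma}\label{choice}
The values of $g_1,\ldots,g_p$ can be chosen so that they are distinct, lie in an interval of length $7r$, and satisfy
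\begin{gather}
  \sum_e\kappa_eW_e\lesssim D^3,\qquad
  \sum_e\kappa_eW_e\sum_{x\in e}K_\varepsilon(x)\lesssim D^{-5},\label{crude}\\
  \sum_e\kappa_e\sum_{x\in e}\sum_\sigma\omega_e(\sigma)V_\sigma(x)\lesssim r.\label{fine}
\end{gather}
\end{lemma}
\proof With probability at least $\frac45$, all $E_i$ lie in $[\frac1{10p},\ln(10p)]$, which gives the required interval. By Markov's inequality it is enough to prove the three estimates in expectation. Since $K_\varepsilon\leq R^2$, Lemma \ref{race} gives $\E R(y)\lesssim r$ and
\[
  \E R(y)K_\varepsilon(x)\leq\big(\E R(y)^2R(x)^2\big)^{\frac12}\big(\E K_\varepsilon(x)\big)^{\frac12}\lesssim r^3\sqrt\varepsilon .
\]
Thus \eqref{crude} follows from \eqref{dom} and $r\leq D$. Also $\E\sum_\sigma V_\sigma(x)\leq3\sum_\sigma\E t_\sigma(x)\lesssim r$. By \eqref{dom}, this takes care of the first summand of $\omega_e$ in \eqref{fine}.

For the second summand we must pass from the weights $\kappa_e$ to the weights $a_e$. The function
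\[
  \chi_\sigma(x)=\max_i\min\big\{1,\ (2-m_i(x,\sigma))_+,\ (4u_i(x)/\sigma-1)_+\big\}
\]
is $\frac4\sigma$-Lipschitz. It equals $1$ where $\sigma$ is active, and $\chi_\sigma(x)>0$ implies $t_\sigma(x)\geq\frac14$. Let $v_\sigma(x)$ be the vector with coordinates
\[
  \sigma\,\chi_\sigma(x)\,\min\{1,(3-m_i(x,\sigma'))_+\}\,\sqrt{1+u_i(x)/\sigma},
\]
indexed by $i\leq p$ and $\sigma'\in\{\sigma/4,\sigma/2,\sigma\}$. Let $T_\sigma(x)$ be the sum of $1+u_i(x)/\sigma$ over the nonzero coordinates. Then
\[
  \sigma^2V_\sigma(x)\leq|v_\sigma(x)|^2\leq\sigma^2T_\sigma(x),\qquad
  T_\sigma(x)\leq\sum_{\sigma'}\big(4t_\sigma(x)n_{\sigma'}(x)+t_{\sigma'}(x)\big).
\]
A coordinate which is nonzero at $x$ changes along $e=\{x,y\}$ by at most $Cd_e\sqrt{1+u_i(x)/\sigma}$. Hence $|\nabla_ev_\sigma|^2\lesssim d_e^2(T_\sigma(x)+T_\sigma(y))$.

Put $\Psi_\sigma=\Psi\circ U_{\sigma/2}$ and $h_\sigma=v_\sigma\otimes\Psi_\sigma$. For $x\in e$, the numbers $|\nabla_eh_\sigma|$ and $|v_\sigma(x)||\nabla_e\Psi_\sigma|$ differ by at most $|\nabla_ev_\sigma|$. Using \eqref{psi}, and applying \eqref{dom} to $h_\sigma$ and $v_\sigma$, we get
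\begin{align*}
  \sum_e\kappa_e\sum_{x\in e}\sigma^2V_\sigma(x)\min\{1,|\nabla_eU_{\sigma/2}|^2\}
  &\lesssim\sum_ea_e\big(|\nabla_eh_\sigma|^2+|\nabla_ev_\sigma|^2\big)\\
  &\lesssim\sum_ea_e\sum_{x\in e}T_\sigma(x)\big(d_e^2+\sigma^2|\nabla_eU_{\sigma/2}|^2\big).
\end{align*}
By \eqref{Ulip} and Lemma \ref{race}, the expectation of the right side is
\[
  \lesssim\sum_ea_ed_e^2\sum_{x\in e}\big(\theta_{\sigma/4}(x)+\theta_{\sigma/2}(x)+\theta_\sigma(x)\big).
\]
The sum of this over $\sigma$ is $\lesssim r$. \qed

From now on the $g_i$ are fixed. We divide the indices into \emph{rounds}. Round $1$ consists of the index with the smallest $g_i$. The other indices are grouped according to the value of $\lfloor g_i/\varepsilon\rfloor$, in increasing order. The number of rounds is $N\lesssim D^{21}$. Let $Z_k$ be the union of the first $k$ rounds, and for $1\leq k\leq N$ put
\[
  M_k(x,\sigma)=\min_{i\in Z_k}m_i(x,\sigma),\qquad
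  \sigma_k(x)=\inf\{\sigma\in2^{\mathbb Z}:M_k(x,\sigma)\leq1\}.
\]
So $\sigma_k(x)$ is the finest scale at which the first $k$ rounds are still competitive at $x$. It is nonincreasing in $k$, and $\sigma_N\equiv0$.

\begin{lemma}\label{scale}
The number $\tau=\sigma_k(x)$ is finite, and $M_k(x,\sigma)\leq1$ if and only if $\sigma\geq\tau$. If $\tau>0$, then:\\
1. $\tau$ is active at $x$, and $M_k(x,\sigma)>2$ for $\sigma\leq\tau/4$.\\
2. If $|H_{\tau/4}(x)-H_{\tau/4}(y)|\leq1$ then $\sigma_k(y)\geq\tau/2$.
\end{lemma}
\proof Suppose that $M_k(x,\sigma)>0$, and let $j$ have margin $0$ at $(x,\sigma)$. Then $j\notin Z_k$, so for every $i\in Z_k$
\[
  m_i(x,\sigma)=\frac{u_i(x)-u_j(x)}\sigma-(g_j-g_i)\qquad\mbox{with }g_j-g_i>0 .
\]
Comparing $i$ with the same $j$ at the scale $\sigma/2$, we obtain
\[
  M_k(x,\sigma)\leq\min_{i\in Z_k}\frac{u_i(x)}\sigma,\qquad M_k(x,\sigma/2)\geq2M_k(x,\sigma).
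\]
Both inequalities are trivial if $M_k(x,\sigma)=0$. They give the first assertion, and since $M_k(x,\tau/2)>1$ they also give part 1. If $\sigma_k(y)\leq\tau/4$, then $M_k(y,\tau/4)\leq1$. Under the hypothesis of part 2, \eqref{margin} would give $M_k(x,\tau/4)\leq2$, contrary to part 1. \qed

In each round we remove a fraction of every edge and replace it by killing at its endpoints. Put $\varphi_e(0)=1$ and
\[
  \varphi_e(\sigma)=\min\Big\{1,\ \frac{L^2|\nabla_e\Phi|^2}{D^2\sigma^2}+L^2|\nabla_eU_\sigma|^2\Big\},
\]
which is nonincreasing in $\sigma$. For $k\geq1$ put
\[
  \sigma_k(e)=\min_{x\in e}\sigma_k(x),\qquad
  \varphi_{k,e}=\varphi_e(\sigma_k(e)),\qquad
  \mu_k(x)=4\sum_{e\ni x}\varphi_{k,e}\kappa_e .
\]
Then $0<\varphi_{1,e}\leq\cdots\leq\varphi_{N,e}=1$. Call $e$ \emph{$k$-free} if $\varphi_{k,e}<1$. By Lemma \ref{scale}, the values of $\sigma_k$ at the ends of a $k$-free edge are positive and within a factor $2$ of each other.

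Let $x\in e$ and $\sigma_k(x)>0$. Then $\varphi_{k,e}\leq\varphi_e(\sigma_k(x)/2)$. Indeed, if the right side is less than $1$, Lemma \ref{scale} gives $\sigma_k(e)\geq\sigma_k(x)/2$. Consequently
\begin{equation}\label{phi}
  \varphi_{k,e}\,\sigma_k(x)^2\leq4L^2\omega_e(\sigma_k(x))\lesssim L^2W_e,
\end{equation}
and by \eqref{crude}
\begin{equation}\label{mu}
  \sum_x\mu_k(x)\sigma_k(x)^2\lesssim D^4 .
\end{equation}

Next we choose the Euclidean set to be used at a point in a given round. For $k\geq2$, let $I_k(x)$ be the set of indices $i$ of round $k$ such that $m_i(x,\sigma)\leq2$ for some scale $\sigma$ with $\sigma_{k-1}(x)/4\leq\sigma\leq\sigma_{k-1}(x)$. Let $I_1(x)$ be round $1$ itself. We say that $x$ has a \emph{conflict} in round $k$ if two indices of that round are contenders at $x$. This happens in at most $K_\varepsilon(x)$ rounds. We call $x$ \emph{$k$-regular} if $I_k(x)\neq\emptyset$ and $x$ has no conflict in round $k$. Then $I_k(x)$ has a single element, which we denote by $i_k(x)$.

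\begin{lemma}\label{chart}
1. Let $x$ be $k$-regular, $i=i_k(x)$, and $j\in\{k-1,k\}$ with $j\geq1$. Then $u_i(x)\leq9D\sigma_j(x)$. If $\sigma_j(x)>0$, then $m_i(x,\sigma)\leq2$ for some scale $\sigma\in[\sigma_j(x)/4,\sigma_j(x)]$.\\
2. Let $k\geq2$ and $\sigma_k(x)<\sigma_{k-1}(x)=\tau$. Let $\Gamma$ be a set containing $x$ such that $H_\sigma(\Gamma)$ has diameter at most $1$ for every $\sigma\geq\tau/8$. If some point of $\Gamma$ has no conflict in round $k$, then there is an index $i$ with $I_k(y)=\{i\}$ for all $y\in\Gamma$.
\end{lemma}
\proof 1. Comparing $i$ with the index of a set containing $x$, we see that $m_i(x,\sigma)\leq2$ implies $u_i(x)\leq(7r+2)\sigma\leq9D\sigma$. If $k\geq2$ and $\sigma_j(x)=\sigma_{k-1}(x)$, both claims now follow from the definition of $I_k(x)$. Otherwise $j=k$. At every scale $\sigma$ with $\sigma_k(x)\leq\sigma<\sigma_{k-1}(x)$, where $\sigma_0=\infty$, some index of round $k$ has margin at most $1$. As there is no conflict, this index is $i$. Take $\sigma=\sigma_k(x)$, or let $\sigma\to0$ if $\sigma_k(x)=0$.

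2. Applying Lemma \ref{scale} at whichever of $x,y$ has the larger value of $\sigma_{k-1}$, we get $\tau/2\leq\sigma_{k-1}(y)\leq2\tau$ for all $y\in\Gamma$. Some $i$ of round $k$ has $m_i(x,\tau/2)\leq1$. By \eqref{margin}, $i\in I_k(y)$ for all $y\in\Gamma$. By \eqref{margin} again, each member of each such $I_k(y)$ has margin at most $3$ throughout $\Gamma$ at some scale $\sigma\geq\tau/8$. It is therefore a contender at the point with no conflict, and so it equals $i$. \qed

Fix isometric embeddings of the sets $A_i$ into some $\mathbb R^n$. Since $\Phi$ does not contract distances, Kirszbraun's theorem extends the embedding of $A_i$ to a map $F_i:X\to\mathbb R^n$ with $|\nabla F_i|\leq|\nabla\Phi|$. Let $f_i(x)$ be the value of $F_i$ at a point of $A_i$ nearest to $x$. Then $|f_i(x)-F_i(x)|\leq Du_i(x)$, and $|f_i(x)-f_i(y)|$ differs from $d(x,y)$ by at most $u_i(x)+u_i(y)$. Hence
\begin{equation}\label{rough}
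  \big|\,d(x,y)^2-|f_i(x)-f_i(y)|^2\big|\lesssim\sum_{v\in\{x,y\}}\big(d(x,y)+u_i(v)\big)u_i(v).
\end{equation}
These maps cannot be joined into one function, but they can be joined into one form. Put $\zeta_k(x,y)=\nabla F_i(x,y)$ if $I_k(x)=I_k(y)=\{i\}$, and $\zeta_k(x,y)=0$ otherwise. Put $q_k(x)=f_i(x)-F_i(x)$ if $x$ is $k$-regular and $i=i_k(x)$, and $q_k(x)=0$ otherwise. Define
\[
  \xi_k=\zeta_k+\nabla q_k .
\]
By Lemma \ref{chart},
\begin{equation}\label{size}
  |\zeta_k|\leq|\nabla\Phi|,\qquad|q_k(x)|\leq9D^2\sigma_k(x).
\end{equation}
If $I_k=\{i\}$ at all points of a path $\gamma=(x_0,\ldots,x_l)$ and both endpoints are $k$-regular, then
\begin{equation}\label{exact}
  \xi_k(\gamma)=f_i(x_l)-f_i(x_0).
\end{equation}
In particular $\xi_1$ is a gradient.

For $0\leq s\leq\frac14$ and $j\geq1$, let $\PP_j$ be the path measure of the network on the vertices with conductances $(1-\varphi_{j,e})(a_e+sb_e)$ and killing rates $\mu_j$. Its paths use only $j$-free edges. Paths of length zero contribute nothing to the quantities we need, and we ignore them. Write $d(\gamma)=d(x_0,x_l)$.

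Given $k$ and $j\in\{k-1,k\}$ with $j\geq1$, let $\sigma_\gamma$ be the maximum of $\sigma_j$ on $\gamma$. Call $\gamma$ \emph{typical} if
\[
  \mathrm{diam}\,U_{\sigma_\gamma}(\{x_0,\ldots,x_l\})\leq\tfrac12,\qquad
  d(\gamma)\leq D\sigma_\gamma,\qquad|\zeta_k(\gamma)|\leq D\sigma_\gamma .
\]
By Lemma \ref{scale}, $\sigma_j\geq\sigma_\gamma/2$ at every point of a typical path.

\begin{lemma}\label{tail}
The $\PP_j$-integral of $d(\gamma)^2+|\xi_k(\gamma)|^2$ over the paths which are not typical is $\lesssim D^{-23}$.
\end{lemma}
\proof We first smooth the function $-\log_2\sigma_j$. Where $\sigma_j(x)>0$, put
\[
  \lambda(x)=\sum_\sigma\Big(\min\{1,(2-M_j(x,\sigma))_+\}-\mathbf 1_{\{\sigma\geq1\}}\Big).
\]
By Lemma \ref{scale}, $0\leq\lambda(x)+\log_2\sigma_j(x)\leq1$. Along a $j$-free edge $e$ only the terms $\sigma=\sigma_j(e)$ and $\sigma=\sigma_j(e)/2$ can vary, each by at most $|\nabla_eH_\sigma|$. So $|\nabla_e\lambda|^2\leq2|\nabla_eU_{\sigma_j(e)}|^2$.

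For each scale $\sigma$, define a form by
\[
  \vartheta_\sigma=\frac L2\Big(\nabla U_\sigma,\ \frac{\nabla\Phi}{D\sigma},\ \frac{\zeta_k}{D\sigma},\ \nabla\lambda\Big)
\]
on the $j$-free edges with $\sigma_j(e)\leq\sigma$, and by $0$ elsewhere. Its squared norm on an edge $e$ is at most $\varphi_{j,e}$, so part 2 of Proposition \ref{walk} applies to it. We use the function
\[
  \alpha_\sigma(x)=\frac{\sigma_j(x)^2}\sigma\,\mathbf 1_{\{\sigma_j(x)\leq\sigma\}},
  \qquad\mbox{for which}\qquad\sum_\sigma\alpha_\sigma(x)^2\leq2\sigma_j(x)^2 .
\]
Put $Y=\vartheta_{\sigma_\gamma}^*(\gamma)$. The oscillation of $\lambda$ on $\gamma$ is at most $2Y/L$. Since $L\geq100$,
\[
  \alpha_{\sigma_\gamma}(x_0)\alpha_{\sigma_\gamma}(x_l)\geq\sigma_\gamma^2\,2^{-4(1+2Y/L)}\geq\tfrac1{16}\sigma_\gamma^2e^{-Y/16}.
\]
Sum the inequalities of Proposition \ref{walk} over $\sigma$, and keep for each path only the term $\sigma=\sigma_\gamma$. By \eqref{mu} we obtain
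\[
  \int\sigma_\gamma^2e^{Y/16}\,d\PP_j\lesssim D^4 .
\]
A path which is not typical has $Y>L/4$. For such a path \eqref{size} gives
\[
  d(\gamma)^2+|\xi_k(\gamma)|^2\lesssim D^4\sigma_\gamma^2(1+Y)^2\lesssim D^4e^{-L/128}\sigma_\gamma^2e^{Y/16}.
\]
As $e^{-L/128}\leq D^{-31}$, the lemma follows. \qed

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. If $p\geq3$ and a metric space $X$ is the union of $p$ subsets, each isometric to a subset of Hilbert space, then
\[
  c_2(X)\leq C\ln p\,(\ln\ln p)^4 .
\]
\end{theorem}
\proof We may assume that $X$ is finite and, repeating a set if necessary, that all the sets are nonempty. There is nothing to prove if $D<r$ or if $D$ is below an absolute constant, so we are in the setting above.

For $j\geq1$, a complex number $|z|\leq\frac12$, a form $\xi$ with values in $\mathbb R^n$, and a function $h$ from the vertices to $\mathbb C^n$, put
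\begin{align*}
  J_j(z,\xi,h)={}&\sum_e(1-\varphi_{j,e})(a_e+zb_e)(\xi_e+\nabla_eh)^2\\
  &+\sum_e\varphi_{j,e}\Big(2a_e+\frac z2b_e\Big)|\xi_e|^2+\sum_x\mu_j(x)h(x)^2,
\end{align*}
where $v^2$ denotes the sum of the squares of the coordinates of $v$. This is a quadratic polynomial in $h$. Let $B(z)$ be the matrix of its quadratic part, and put
\[
  \|h\|^2=\sum_e\kappa_e|\nabla_eh|^2+\sum_x\mu_j(x)|h(x)|^2 .
\]
We have $\sum_e\varphi_{j,e}\kappa_e|\nabla_eh|^2\leq\frac12\sum_x\mu_j(x)|h(x)|^2$. So Theorem \ref{dual} and \eqref{dom} give
\begin{equation}\label{coercive}
  \mathrm{Re}\,h^*B(z)h\geq\sum_e\Big(a_e-\frac{b_e}2\Big)|\nabla_eh|^2+\frac12\sum_x\mu_j(x)|h(x)|^2\geq\frac14\|h\|^2 .
\end{equation}
Thus $J_j$ has a unique critical point in $h$. The critical value $\mathcal E_j(z,\xi)$ is analytic in a neighborhood of the disc. For real $z$ it is the minimum of $J_j$ over real $h$. Put $\mathcal E_0=0$, $\varphi_{0,e}=0$ and
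\[
  S(z)=\sum_{k=1}^N\big(\mathcal E_k(z,\xi_k)-\mathcal E_{k-1}(z,\xi_k)\big),\qquad
  G(z)=2+\frac z2D^2-S(z).
\]
We shall establish three estimates:
\begin{align*}
  &1.\quad S(-L^{-2})\geq0,\\
  &2.\quad|S(z)|\lesssim D^{29}\quad\mbox{for }|z|\leq\tfrac12,\\
  &3.\quad|G(s)|\lesssim L^2Dr\quad\mbox{for }0\leq s\leq\tfrac14 .
\end{align*}
Granting them, Lemma \ref{extra} yields
\[
  \frac{D^2}{2L^2}-2\leq-G(-L^{-2})\lesssim L^2Dr+2^{-L}D^{29}\lesssim L^2Dr .
\]
Hence $D\lesssim r(\ln D)^4$, which implies $D\lesssim r(\ln r)^4$.

\medskip
\noindent\textbf{1. The proof of $S(-L^{-2})\geq0$}\\
Put $\eta=L^{-2}$. For real $h$ and $e=\{x,y\}$ we have
\[
  \tfrac12|\xi_e|^2-|\nabla_eh|^2\leq|\xi_e+\nabla_eh|^2\leq2|\xi_e|^2+2|\nabla_eh|^2,
\]
and therefore
\[
  (a_e-\eta b_e)|\xi_e+\nabla_eh|^2\leq\Big(2a_e-\frac\eta2b_e\Big)|\xi_e|^2+4\kappa_e\big(|h(x)|^2+|h(y)|^2\big).
\]
The contribution of $e$ to $J_j(-\eta,\xi,h)$ is $1-\varphi_{j,e}$ times the left side plus $\varphi_{j,e}$ times the right side. So $J_j$, and with it $\mathcal E_j(-\eta,\xi)$, is nondecreasing in $j\geq1$. This shows that the terms of $S(-\eta)$ with $k\geq2$ are nonnegative. For $k=1$ write $\xi_1=\nabla f$. Then by Theorem \ref{dual}
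\[
  J_1(-\eta,\xi_1,h)\geq\sum_e(a_e-\eta b_e)|\nabla_e(f+h)|^2\geq0 .
\]

\medskip
\noindent\textbf{2. The proof of $|S(z)|\lesssim D^{29}$}\\
Let $j\in\{k-1,k\}$, $j\geq1$. By \eqref{dom}, \eqref{mu}, \eqref{size} and $\sigma_k\leq\sigma_j$,
\[
  \rho^2:=\sum_e\kappa_e|\zeta_{k,e}|^2+\sum_x\mu_j(x)|q_k(x)|^2\lesssim D^8 .
\]
The polynomial $h\mapsto J_j(z,\xi_k,h-q_k)$ has critical value $\mathcal E_j(z,\xi_k)$ and quadratic part $B(z)$. Its constant term is $O(\rho^2)$ and its linear part is $O(\rho\|h\|)$. By \eqref{coercive} its critical point satisfies $\|h\|\lesssim\rho$. The critical value is the constant term plus half of the linear part at that point, so $|\mathcal E_j(z,\xi_k)|\lesssim D^8$. It remains to recall that $N\lesssim D^{21}$.

\medskip
\noindent\textbf{3. The proof of $|G(s)|\lesssim L^2Dr$}\\
Put $\PP_0=0$. By part 1 of Proposition \ref{walk},
\[
  \mathcal E_j(s,\xi)=\frac12\int|\xi(\gamma)|^2d\PP_j+\sum_e\varphi_{j,e}\Big(2a_e+\frac s2b_e\Big)|\xi_e|^2 .
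\]
The same expression with $d$ in place of $|\xi|$ equals $0$ for $j=0$, and equals $2+\frac s2D^2$ for $j=N$. Writing $\delta_k=d^2-|\xi_k|^2$, both for paths and for edges, we obtain by telescoping
\[
  G(s)=\sum_{k=1}^N\Big(\frac12\int\delta_k\,d(\PP_k-\PP_{k-1})
  +\sum_e(\varphi_{k,e}-\varphi_{k-1,e})\Big(2a_e+\frac s2b_e\Big)\delta_k(e)\Big).
\]
Let $\mathcal C_k$ be the set of edges with $\varphi_{k,e}\neq\varphi_{k-1,e}$. Let $\mathcal T_k$ be the set of paths which visit an endpoint of such an edge. By \eqref{mass}, $\PP_k$ and $\PP_{k-1}$ agree outside $\mathcal T_k$. Therefore
\begin{equation}\label{error}
  |G(s)|\leq\sum_{k=1}^N\Big(\sum_{j\in\{k-1,k\}}\int_{\mathcal T_k}|\delta_k|\,d\PP_j
  +2\sum_{e\in\mathcal C_k}\varphi_{k,e}\kappa_e|\delta_k(e)|\Big).
\end{equation}
We divide the terms of \eqref{error} into three cases.

\medskip
\textbf{Case 1:} Paths which are not typical. By Lemma \ref{tail} they contribute $\lesssim ND^{-23}\lesssim1$.

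\medskip
\textbf{Case 2:} Typical paths, and edges of $\mathcal C_k$, which have an endpoint $x$ with a conflict in round $k$. By \eqref{size}, such a path has $|\delta_k(\gamma)|\lesssim D^4\sigma_j(x)^2$. The paths with endpoint $x$ have total mass at most $2\mu_j(x)$. For an edge, \eqref{size} and \eqref{phi} give $\varphi_{k,e}|\delta_k(e)|\lesssim D^4L^2W_e$. So by \eqref{phi} and \eqref{crude}, the contribution of all rounds is
\[
  \lesssim D^4L^2\sum_e\kappa_eW_e\sum_{x\in e}K_\varepsilon(x)\lesssim1 .
\]

\medskip
\textbf{Case 3:} Typical paths of $\mathcal T_k$, and edges of $\mathcal C_k$, whose endpoints have no conflict in round $k$. We claim that $I_k$ is the same singleton $\{i\}$ at all points of the path or edge.

This is clear for $k=1$, so let $k\geq2$. An edge $e\in\mathcal C_k$ is $(k-1)$-free, and it has an endpoint $x$ with $\sigma_k(x)<\sigma_{k-1}(x)=\tau$. Thus $|\nabla_eH_\sigma|\leq1/L$ for $\sigma\geq\tau/32$, and $\sigma_{k-1}\leq2\tau$ at both ends of $e$. Part 2 of Lemma \ref{chart}, with $\Gamma=e$, proves the claim for $e$. If a typical path $\gamma$ visits an endpoint $y$ of $e$, then $\sigma_\gamma\leq2\sigma_j(y)\leq4\tau$. So for every $\sigma\geq\tau/8$, the image of $\gamma$ under $H_\sigma$ has diameter at most $\frac12$. The same lemma, applied to the points of $\gamma$ together with $x$, proves the claim for $\gamma$.

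The endpoints are therefore $k$-regular, and we may use \eqref{exact} and \eqref{rough}. At either endpoint $x$ of a typical path we have $d(\gamma)\leq2D\sigma_j(x)$ and $u_i(x)\leq9D\sigma_j(x)$. Hence
\[
  |\delta_k(\gamma)|\lesssim D\sum_{x\in\{x_0,x_l\}}\sigma_j(x)u_i(x).
\]
Each endpoint has distribution $\mu_j$. So by \eqref{phi}, the contribution of these paths for given $k$ and $j$ is $\lesssim L^2D\,\Sigma_{k,j}$, where
\[
  \Sigma_{k,j}=\sum_{\substack{x\ k\text{-regular}\\ \sigma_j(x)>0}}\ \sum_{e\ni x}\kappa_e\,\omega_e(\sigma_j(x))\,\frac{u_{i_k(x)}(x)}{\sigma_j(x)} .
\]
Now consider an edge $e$ of the present case. Let $x\in e$ and $\sigma=\sigma_k(x)$. If $\sigma=0$, then $u_i(x)=0$ by Lemma \ref{chart}. Otherwise we use $d_e\leq D\sigma+d_e^2/(D\sigma)$ and \eqref{phi} to get
\[
  \varphi_{k,e}\big(d_e+u_i(x)\big)u_i(x)
  \lesssim D\Big(\varphi_{k,e}\sigma^2+\frac{d_e^2}{D^2}\Big)\frac{u_i(x)}\sigma
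  \lesssim L^2D\,\omega_e(\sigma)\frac{u_i(x)}\sigma .
\]
So the edges contribute $\lesssim L^2D\,\Sigma_{k,k}$.

Finally we add up the sums $\Sigma_{k,j}$. In each of their terms the scale $\sigma=\sigma_j(x)$ is active at $x$, by Lemma \ref{scale}. By Lemma \ref{chart}, the index $i_k(x)$ has margin at most $2$ at one of the scales $\sigma/4,\sigma/2,\sigma$. Different rounds have different indices. Hence by \eqref{fine}
\[
  \sum_{k,j}\Sigma_{k,j}\leq2\sum_e\kappa_e\sum_{x\in e}\sum_\sigma\omega_e(\sigma)V_\sigma(x)\lesssim r .
\]
This proves the third estimate and the theorem. \qed

\begin{remark}
With the lower bound of \cite{llr} we now have
\[
  \ln p\lesssim\mathcal D(p)\lesssim\ln p\,(\ln\ln p)^4 .
\]
One factor $L^2$ comes from the killing needed in Lemma \ref{tail}, and the other from Lemma \ref{extra}. We do not know whether $\mathcal D(p)=O(\ln p)$.
\end{remark}

Applying the theorem of Dmitriyuk and Gordon to the image, we can trade distortion for dimension.

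\begin{corollary}\label{cor}
Let an $n$-point metric space be the union of $p\geq3$ Euclidean subsets, and let $T\geq2$. Then it embeds into $\ell_2^m$, where $m=O(1+\frac{\ln n}{\ln T})$, with distortion $O(T\ln p\,(\ln\ln p)^4)$.
\end{corollary}
\proof Embed the space by Theorem \ref{main}. By \cite{dg2}, some linear map into $\ell_2^m$ has distortion at most $T$, with a common scaling factor, on all the lines through pairs of image points. \qed

\section{Appendix}

\textbf{Proof of Proposition \ref{walk}:}\\
Let $P_x$ and $\E_x$ refer to the walk started at $x$, so that $\PP=\sum_x\mu(x)P_x$.

\noindent1. Put $h(x)=\E_x\xi(\gamma)$ and $\xi'=\xi+\nabla h$. Conditioning on the first step gives
\[
  \sum_yw(x,y)\xi'(x,y)=\mu(x)h(x),
\]
which says that $h$ is the minimizer. It also says that the process which increases by $\xi'(x,y)$ on a move from $x$ to $y$, and by $-h(x)$ on being killed at $x$, is a martingale. Its total increase is $\xi(\gamma)-h(x_0)$.

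The $\PP$-integral of the number of visits to $x$ is $\deg x$. Indeed, each visit ends in killing with probability $\mu(x)/\deg x$, and $x_l$ has distribution $\mu$. By the orthogonality of martingale increments,
\[
  \int|\xi(\gamma)|^2d\PP=\sum_x\mu(x)|h(x)|^2+\sum_x\Big(\sum_yw(x,y)|\xi'(x,y)|^2+\mu(x)|h(x)|^2\Big).
\]
This is twice the minimum.

\noindent2. Put $\beta(x)=\sum_yw(x,y)\xi(x,y)/\deg x$, so that $|\beta|\leq1$. Let $Q_t$ be the martingale, started at $0$, which increases by $\xi(x,y)-\beta(x)$ on a move from $x$ to $y$, and by $-\beta(x)$ on being killed at $x$. Put $Q^*=\max_t|Q_t|$.

The increments have norm at most $2$. Their conditional second moment at $x$ is at most $\mu(x)/\deg x$, the probability of being killed. The walk is killed exactly once, so $\E_x|Q_\infty|^2\leq1$, and Doob's inequality gives $P_x(Q^*\geq2)\leq\frac14$. By the strong Markov property, $P_x(Q^*\geq4i)\leq4^{-i}$ for all integers $i\geq1$. Hence $\E_xe^{Q^*/4}\lesssim1$ for every $x$.

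Let $\tilde Q$ be the same process computed along the reversed path. For $0\leq s\leq t\leq l$,
\[
  2\xi\big((x_s,\ldots,x_t)\big)=(Q_t-Q_s)-(\tilde Q_{l-s}-\tilde Q_{l-t})+\beta(x_s)-\beta(x_t).
\]
Therefore $\xi^*\leq Q^*+\tilde Q^*+1$. By the Cauchy--Schwarz inequality and the invariance of $\PP$ under reversal,
\[
  \int\alpha(x_0)\alpha(x_l)e^{\xi^*/8}\,d\PP\leq e^{\frac18}\int\alpha(x_0)^2e^{Q^*/4}\,d\PP\lesssim\sum_x\mu(x)\alpha(x)^2 .
\]
\qed

\begin{thebibliography}{99}

\bibitem{ball} K. Ball, \emph{Markov chains, Riesz transforms and Lipschitz maps}, Geom. Funct. Anal., vol. 2, 1992, 137--172.

\bibitem{bourgain} J. Bourgain, \emph{On Lipschitz embedding of finite metric spaces in Hilbert space}, Israel J. Math., vol. 52, 1985, 46--52.

\bibitem{ckr} G. Calinescu, H. Karloff and Y. Rabani, \emph{Approximation algorithms for the $0$-extension problem}, SIAM J. Comput., vol. 34, 2005, 358--372.

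\bibitem{cmmv} D. Chakarov, S. Mahabadi, Y. Makarychev and A. Vakilian, \emph{Bourgain's theorem for a union of Euclidean metric spaces}, arXiv:2611.08546, 2026.

\bibitem{dg1} A. Dmitriyuk and Y. Gordon, \emph{Generalizing the Johnson--Lindenstrauss lemma to $k$-dimensional affine subspaces}, Studia Math., vol. 195, 2009, 227--241.

\bibitem{dg2} A. Dmitriyuk and Y. Gordon, \emph{Large distortion dimension reduction using random variables}, arXiv preprint, 2013.

\bibitem{frt} J. Fakcharoenphol, S. Rao and K. Talwar, \emph{A tight bound on approximating arbitrary metrics by tree metrics}, J. Comput. System Sci., vol. 69, 2004, 485--497.

\bibitem{jl} W. B. Johnson and J. Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math., vol. 26, 1984, 189--206.

\bibitem{kirszbraun} M. Kirszbraun, \emph{\"Uber die zusammenziehende und Lipschitzsche Transformationen}, Fund. Math., vol. 22, 1934, 77--108.

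\bibitem{llr} N. Linial, E. London and Y. Rabinovich, \emph{The geometry of graphs and some of its algorithmic applications}, Combinatorica, vol. 15, 1995, 215--245.

\bibitem{lz} T. J. Lyons and W. A. Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque, vol. 157--158, 1988, 249--271.

\bibitem{mm} K. Makarychev and Y. Makarychev, \emph{A union of Euclidean metric spaces is Euclidean}, Discrete Analysis, 2016; arXiv:1602.08426.

\bibitem{mn} M. Mendel and A. Naor, \emph{Ultrametric skeletons}, Proc. Natl. Acad. Sci. USA, vol. 110, 2013, 19256--19262; arXiv:1112.3416.

\bibitem{mpx} G. L. Miller, R. Peng and S. C. Xu, \emph{Parallel graph decompositions using random shifts}, Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures, 2013, 196--203.

\bibitem{npss} A. Naor, Y. Peres, O. Schramm and S. Sheffield, \emph{Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces}, Duke Math. J., vol. 134, 2006, 165--197.

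\bibitem{schoenberg} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc., vol. 44, 1938, 522--536.

\end{thebibliography}
\end{document}
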